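\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Constant Term in Lossy Coding of\\ Regular Finite Semantic Sources with Rich Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-rate coding of a finite memoryless semantic source is studied under two expected distortion constraints, one on a hidden state and one on the observation. The logarithm of the smallest codebook size at blocklength $n$ is shown to be $nR+\frac12\log n+C+o(1)$, where $R$ is the state-observation rate-distortion function and $C$ is given by a reverse water-filling formula. Achievability holds under regularity assumptions, which include a non-lattice condition. The converse needs, in addition, a single-letter richness condition on the observation alphabet. This condition holds, for example, when the optimal test channel has four distinct collinear rows. The converse is proved by showing that the best codewords for a source block are asymptotically either copies of each other or independent, so that no code covers better than a random one. A closed form is obtained for binary classification from a quantized observation.
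\end{abstract}

\section{Introduction}
\label{sec:intro}

Shannon's rate-distortion theorem \cite{shannon59} gives the exponential growth rate of the smallest codebook that meets a fidelity criterion. Liu, Zhang and Poor \cite{liu21} extended it to a semantic source, in which the encoder sees an extrinsic observation and the decoder must reproduce both that observation and an intrinsic state behind it; see also \cite{liu22}. Their main theorem says that the smallest codebook meeting the two expected distortion constraints has size $M^*(n)=e^{nR+o(n)}$, where $R$ is the state-observation rate-distortion function (SORDF).

Here we determine $M^*(n)$ up to a factor $1+o(1)$:
\begin{equation*}
M^*(n)=(1+o(1))\,e^{C}\sqrt n\,e^{nR},
\end{equation*}
with $C$ explicit. We assume finite alphabets, regularity of the optimal test channel (including a non-lattice condition), and a richness condition on the observation. Richness requires more observation letters than reproduction pairs in use. If two pairs are in use, four observation letters with distinct test channel rows suffice. The main difficulty is the converse. A union bound over codewords ignores the overlap of distortion balls, whereas the balls of a random code overlap in a constant fraction of their mass. To find $C$, one has to show that no arrangement of codewords avoids this loss.

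The closest earlier result concerns a single expected distortion constraint. Pilc \cite{pilc68} and Zhang, Yang and Wei \cite{zyw97} showed, under regularity conditions, that the redundancy of a finite source amounts to $\frac12\log n+o(\log n)$ nats per block. For the different criterion of excess-distortion probability, Yang, Shi, Shao and Yuan \cite{yang24} treated the semantic model with remainder $O(\log n)$, following Kostina and Verd\'u \cite{kostina12}, and Tan \cite{tan26} reduced the remainder to $O(1)$ for an ordinary finite source. Fan \cite{fan26} found the coefficient of $\log n$ for variable-length codes. Elkayam and Feder \cite{elkayam20} gave an exact one-shot formula for the expected distortion of a random code with any prior. None of these works identifies the constant term of the optimal code. Whether random coverings overlap least is a question that goes back to Erd\H{o}s, Few and Rogers \cite{efr64}. Hoehner and Kur \cite{hoehner25} answered it for $e^{o(\sqrt d)}$ antipodal caps on the sphere in $\reals^d$, using a Gaussian correlation inequality.

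Our converse regards codewords as competing particles, a viewpoint taken from \cite{liggett78,ruzmaikina05,arguin09}. That stationarity under independent increments leads to Poisson statistics is due to Liggett \cite{liggett78}. We also borrow the use of exchangeable limits from spin glass theory \cite{panchenko13}, and the tagged particle from branching processes \cite{lyons95}. The new step is to prove that the increments, which an arbitrary codebook could correlate in any way, must be independent.

Section~\ref{sec:formulation} sets up the problem and the assumptions. Section~\ref{sec:main} states and proves the main theorem, using a covering lemma that is proved in the Appendix. Section~\ref{sec:rich} gives classes of rich sources, Section~\ref{sec:classification} evaluates $C$ for classification, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:formulation}

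All alphabets are finite, distortions are finite-valued, and logarithms are natural. The pairs $(S_t,X_t)$ of state and observation are i.i.d., and $X_t$ has law $P>0$ on $\cX$. An encoder maps $X^n$ to one of $M$ indices. A decoder maps the index to a word over $\cY_0=\hat{\mathcal S}\times\hat{\cX}$. We denote by $M^*(n)$ the least $M$ for which some deterministic code satisfies
\begin{equation}\label{eq:constraints}
\bar D_\rs:=\frac1n\sum_{t=1}^n\E d_\rs(S_t,\hat S_t)\le D_\rs,\qquad
\bar D_\ra:=\frac1n\sum_{t=1}^n\E d_\ra(X_t,\hat X_t)\le D_\ra .
\end{equation}
As in \cite{witsenhausen80,liu21}, conditioning on $X^n$ lets us replace $d_\rs$ by $\hat d_\rs(x,\hat s)=\E[d_\rs(S,\hat s)\mid X=x]$. The SORDF $R=R(D_\rs,D_\ra)$ is the minimum of $I(X;Y)$ over $Y=(\hat S,\hat X)$ subject to $\E\hat d_\rs\le D_\rs$ and $\E d_\ra\le D_\ra$.

We consider a pair $(D_\rs,D_\ra)$ with positive Lagrange multipliers $\lambda_\rs,\lambda_\ra$. That is, with $d=\lambda_\rs\hat d_\rs+\lambda_\ra d_\ra$, some test channel $V_x(y)$ minimizes $I(X;Y)+\E d(X,Y)$ and meets both constraints with equality. Let $Q$ be its output law and $\cY$ the support of $Q$. For $y\in\cY_0$ put
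\begin{equation*}
L(x,y)=\frac{e^{-d(x,y)}}{\sum_{y'}Q(y')e^{-d(x,y')}},\qquad
\ell=\log L,\qquad \kappa(y)=\sum_xP(x)L(x,y).
\end{equation*}
The necessary and sufficient conditions for such a minimum \cite[Sec.~9.4]{gallager68} are $V_x(y)=Q(y)L(x,y)$ and $\kappa\le1$, with $\kappa=1$ on $\cY$. From now on $(X,Y)$ has law $P(x)V_x(y)$, written $PV$, so that $\E\ell(X,Y)=R$. Let $L_x=(L(x,y))_{y\in\cY}$.

We call the source \emph{regular} at such a pair $(D_\rs,D_\ra)$ if:
\begin{itemize}
\item[(A1)] $\kappa<1$ outside $\cY$, and the vectors $L_x$ span $\reals^{\cY}$;
\item[(A2)] the numbers $d(x,y)-d(x,y')-d(x',y)+d(x',y')$, for $x,x'\in\cX$ and $y,y'\in\cY$, generate a dense subgroup of $\reals$;
\item[(A3)] no nontrivial linear combination of $\hat d_\rs$ and $d_\ra$ is, on $\cX\times\cY$, a function of $x$ alone.
\end{itemize}

We call it \emph{rich} if there are a set $\cX_0\subseteq\cX$, real numbers $(\theta_x)_{x\in\cX_0}$ with sum zero, and a letter $y^*\in\cY$ with $L(\cdot,y^*)$ nonconstant on $\cX_0$, such that
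\begin{equation}\label{eq:rich}
F(\alpha):=\sum_{x\in\cX_0}\theta_x\log\ip{\alpha}{L_x}\ge0
\end{equation}
for every probability vector $\alpha$ on $\cY$, with equality exactly when $(\ip{\alpha}{L_x})_{x\in\cX_0}$ is proportional to the all-one vector or to $(L(x,y^*))_{x\in\cX_0}$. These two cases occur at $\alpha=Q$ and at the point mass $\alpha=\delta_{y^*}$. Sufficient conditions are given in Section~\ref{sec:rich}.

\section{Characterization of the Constant Term}
\label{sec:main}

Choose $\phi:\cX\to\reals^{|\cX|-1}$ and $\psi:\cY\to\reals^{|\cY|-1}$ so that $\phi(X)$ and $\psi(Y)$ each have zero mean and identity covariance. Let $R+a^T\phi(X)+b^T\psi(Y)$ be the least-squares approximation of $\ell(X,Y)$, and let $\sigma^2$ be its mean squared error. Define
\begin{equation*}
\bm\Gamma=\E\,\phi(X)\psi(Y)^T,\quad
\bm\Sigma=\mathbf I-\bm\Gamma\bm\Gamma^T,\quad
\mathbf H=\bm\Gamma^T\bm\Sigma^{-1}\bm\Gamma+\frac{bb^T}{\sigma^2},\quad
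\mathbf N=\bm\Gamma^T\bm\Sigma^{-1}-\frac{ba^T}{\sigma^2}.
\end{equation*}
Here $\sigma^2>0$ by (A2), and $\bm\Sigma$ is positive definite because $PV>0$ on $\cX\times\cY$. By (A1), $\bm\Gamma$ is injective, so $\mathbf H$ is positive definite. Let $\nu_j$ be the eigenvalues of $\mathbf H^{-1}\mathbf N\mathbf N^T$, and let $\gamma$ be Euler's constant.

\begin{thm}\label{thm:main}
If a finite semantic source is regular and rich at $(D_\rs,D_\ra)$, then
\begin{equation}\label{eq:main}
\log M^*(n)=nR(D_\rs,D_\ra)+\tfrac12\log n+C+o(1),
\end{equation}
where
\begin{equation}\label{eq:C}
C=\tfrac12\log(2\pi\sigma^2)-\gamma+\frac{\|a\|^2}{2\sigma^2}
+\tfrac12\left[\tr(\bm\Sigma^{-1}-\mathbf I)+\log\det\bm\Sigma\right]
-\tfrac12\sum_{\nu_j>1}(\nu_j-1-\log\nu_j).
\end{equation}
The inequality ``$\le$'' in \eqref{eq:main} needs only regularity.
\end{thm}

In the proof, $K$ and $c$ are positive constants that may change from line to line. The \emph{score} of a word $\bm y$ for a source block $\bm x$ is
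\begin{equation*}
u(\bm x,\bm y)=\sum_{t=1}^n\ell(x_t,y_t)-nR .
\end{equation*}
The function $\ell+d$ depends only on $x$ and has mean $R+\lambda_\rs D_\rs+\lambda_\ra D_\ra$. So the score of the word selected by any code satisfies
\begin{equation}\label{eq:score}
\E u=n\lambda_\rs(D_\rs-\bar D_\rs)+n\lambda_\ra(D_\ra-\bar D_\ra).
\end{equation}
We describe types by $\xi_n=n^{-1/2}\sum_t\phi(X_t)$ and $\eta(\bm y)=n^{-1/2}\sum_t\psi(y_t)$, with $\psi=0$ outside $\cY$.

\subsection{Three Lemmas}

Let $(\xi,\eta,\zeta)$ be a centered Gaussian vector with the covariance of $(\phi(X),\psi(Y),\ell(X,Y))$, and write $p$ for its densities. For a measure $\pi$ of mass at most one, define
\begin{equation*}
\mathsf k(\xi,\eta)=\frac{p(\xi,\zeta=0\mid\eta)}{p(\xi)},\qquad
Z_\pi(\xi)=\int\mathsf k(\xi,\eta)\,\pi(d\eta).
\end{equation*}
The measure $\pi$ will be the distribution of codeword types.

\begin{lem}\label{lem:gauss}
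The maximum of $\E\log Z_\pi(\xi)$ is $-\gamma-C$. It is attained by a unique $\pi^*$, which is a centered, possibly degenerate, Gaussian law.
\end{lem}

\textit{Proof:} Given $\eta$, the vector $\xi$ is $\mathcal N(\bm\Gamma\eta,\bm\Sigma)$. Given both, $\zeta$ is $\mathcal N(a^T\xi+b^T\eta,\sigma^2)$. Hence
\begin{align*}
\log\mathsf k(\xi,\eta)&=\log\mathsf k(\xi,0)+\eta^T\mathbf N\xi-\tfrac12\eta^T\mathbf H\eta,\\
-\E\log\mathsf k(\xi,0)&=\tfrac12\log(2\pi\sigma^2)+\frac{\|a\|^2}{2\sigma^2}+\tfrac12\left[\tr(\bm\Sigma^{-1}-\mathbf I)+\log\det\bm\Sigma\right].
\end{align*}
Choose an orthogonal $\mathbf O$ such that $g=\mathbf O\mathbf H^{-1/2}\mathbf N\xi$ has covariance $\mathrm{diag}(\nu_j)$, and put $v=\mathbf O\mathbf H^{1/2}\eta$. The terms containing $\eta$ become $\sum_j(v_jg_j-v_j^2/2)$. Let $\pi^*$ make the $v_j$ independent $\mathcal N(0,(\nu_j-1)^+)$. Then
\begin{equation*}
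Z_{\pi^*}(\xi)=\mathsf k(\xi,0)\prod_{\nu_j>1}\nu_j^{-1/2}e^{(1-1/\nu_j)g_j^2/2},
\end{equation*}
so $\E\log Z_{\pi^*}=-\gamma-C$. For each fixed $\eta$,
\begin{equation*}
\E\,\frac{\mathsf k(\xi,\eta)}{Z_{\pi^*}(\xi)}=\prod_{\nu_j\le1}e^{(\nu_j-1)v_j^2/2}\le1 .
\end{equation*}
Jensen's inequality now gives $\E\log(Z_\pi/Z_{\pi^*})\le0$. Equality forces $Z_\pi=Z_{\pi^*}$, and also $v_j=0$ $\pi$-a.e.\ whenever $\nu_j<1$. Uniqueness of Laplace transforms then gives $\pi=\pi^*$. $\Box$

The second lemma is a local limit theorem. Its proof is the classical one \cite[Ch.~10]{breiman68}.

\begin{lem}\label{lem:llt}
For each $n$, let $(A_t,U_t)$, $t\le n$, be independent centered vectors with $U_t$ scalar. Suppose their laws come from a fixed finite list of finitely supported laws, in proportions that converge. Suppose the differences between values of $U$, within the laws of positive limiting proportion, generate a dense subgroup of $\reals$. Let $(A,U)$ be the Gaussian limit of $n^{-1/2}\sum_t(A_t,U_t)$. If $s_n/\sqrt n\to s$, then for continuous $g_1,g_2$ of compact support,
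\begin{equation*}
\sqrt n\,\E\Big[g_1\Big(n^{-1/2}\sum_tA_t\Big)g_2\Big(\sum_tU_t-s_n\Big)\Big]\to p_U(s)\,\E[g_1(A)\mid U=s]\int g_2 .
\end{equation*}
\end{lem}

\textit{Proof:} First let $g_1(A)=e^{iw^TA}$, and let $g_2$ be integrable with a compactly supported Fourier transform $\hat g_2$. The left side equals
\begin{equation*}
\frac1{2\pi}\int\hat g_2(v/\sqrt n)\,e^{-ivs_n/\sqrt n}\;\E e^{i\sum_t(w^TA_t+vU_t)/\sqrt n}\,dv .
\end{equation*}
The characteristic function has modulus at most $Ke^{-cv^2}$ for $|v|\le c\sqrt n$. By the density assumption it is exponentially small in $n$ on the rest of the range. Dominated convergence gives the stated limit. Now fix a strictly positive $g_2$ of this kind, and apply the result to $g_2(u)e^{iw'u}$ for all $w'$. By L\'evy's theorem, the measures weighted by $g_2$ converge weakly, and the claim follows. $\Box$

The third lemma is the core of the converse and is the only place where richness is used. It is proved in the Appendix.

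\begin{lem}\label{lem:cover}
Let the source be regular and rich. Let $\xi$ be a random vector, $\bm X=(X_1,X_2,\ldots)$ an i.i.d.\ sequence with law $P$, and $\Xi$ a point process on $\reals\times\cY_0^{\mathbb N}$, with points $(u,\bm y)$. Suppose that:
\begin{itemize}
\item[(i)] the law of $(\xi,\bm X,\Xi)$ is unchanged when one finite permutation is applied to the coordinates of $\bm X$ and of every $\bm y$;
\item[(ii)] for all $x,x'$, changing $X_1$ from $x$ to $x'$ and adding $\ell(x',y_1)-\ell(x,y_1)$ to each $u$ carries the conditional law given $X_1=x$ to the conditional law given $X_1=x'$;
\item[(iii)] the mean measure of the points $(\xi,u,\bm X,\bm y)$ is at most $Z(\xi)\Pr(d\xi)\otimes e^{-u}du\otimes(PV)^{\mathbb N}$, where $\E Z(\xi)<\infty$.
\end{itemize}
Then, for every $z$,
\begin{equation*}
\Pr(\text{no point of $\Xi$ has }u\ge z\mid\xi)\ge\exp(-Z(\xi)e^{-z})\quad\text{a.s.}
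\end{equation*}
\end{lem}

\subsection{Converse}

Suppose that, along a subsequence, codes of size $M=(1+o(1))\sqrt n\,e^{nR+B}$ satisfy \eqref{eq:constraints}. We show that $B\ge C$. This suffices, since a smaller code can be padded by repeating words. Let $u_i=u(X^n,\bm y_i)$ be the scores of the codewords and $W_n=\max_iu_i$. By \eqref{eq:score}, $\E W_n\ge0$. We apply one uniformly random permutation, independent of the source, to the coordinates of all codewords. This does not change the law of $W_n$.

\emph{Mean number of good codewords.} For a word $\bm y$, let $\kappa(\bm y)=\prod_t\kappa(y_t)$. Let $P_{\bm y}$ be the product law on $\cX^n$ with factors $P(x)L(x,y_t)/\kappa(y_t)$. Then
\begin{equation}\label{eq:tilt}
P^n(\bm x)=\kappa(\bm y)\,e^{-nR-u(\bm x,\bm y)}P_{\bm y}(\bm x).
\end{equation}
Call a letter $y$ informative if $\ell(\cdot,y)$ is nonconstant. Any other letter has $\ell(\cdot,y)=\log\kappa(y)\le0$. Also $R>0$ by (A2). So a word whose score can exceed $-nR/2$ has at least $cn$ informative letters, and we may ignore all other words. The Berry--Esseen theorem gives $P_{\bm y}(z\le u\le z+1)\le K/\sqrt n$ for all $z$. With \eqref{eq:tilt}, every codebook of the given size therefore satisfies
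\begin{equation}\label{eq:tail}
\E\,\#\{i:u_i\ge z\}\le Ke^{B-z},\qquad z>-nR/2 .
\end{equation}

Pass to a subsequence along which $M^{-1}\sum_i\kappa(\bm y_i)\delta_{\eta(\bm y_i)}$ converges vaguely to some $\pi$. We claim that, for fixed $k$, fixed strings $x^k,y^k$, and $g_1,g_2$ as in Lemma~\ref{lem:llt},
\begin{equation}\label{eq:intensity}
\E\sum_ig_1(\xi_n)g_2(u_i)\mathbf 1\{X^k=x^k,\ y_i^k=y^k\}
\to\prod_{t\le k}P(x_t)V_{x_t}(y_t)\cdot\E[g_1(\xi)Z_\pi(\xi)]\int g_2(u)e^{B-u}du .
\end{equation}
By \eqref{eq:tilt}, the left side is $(1+o(1))e^B$ times the average over the codebook of the uniformly bounded terms
\begin{equation*}
\kappa(\bm y)\sqrt n\;\E_{\bm y}\big[g_1(\xi_n)g_2(u)e^{-u}\mathbf 1\{\cdots\}\big].
\end{equation*}
Let $r(\bm y)$ be the number of letters of $\bm y$ outside $\cY$. By (A1), $\kappa(\bm y)\le e^{-cr(\bm y)}$, so terms with large $r(\bm y)$ are uniformly small.

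Next, $\E_{\bm y}\xi_n=\bm\Gamma\eta(\bm y)+O(r(\bm y)/\sqrt n)$. Suppose this vector has a large norm $\rho$. Split the coordinates into two sets that share the informative letters evenly. For $\xi_n$ to lie in the support of $g_1$, the contribution of one set must deviate from its mean by at least $\rho/4$. This has probability $O(\rho^{-2})$ by Chebyshev's inequality. Given that set, the other one places $u$ in the support of $g_2$ with probability $O(n^{-1/2})$. The term is thus $O(\rho^{-2})$. As $\bm\Gamma$ is injective, it remains to consider words with bounded $r(\bm y)$ and bounded $\eta(\bm y)$.

Take any sequence of such words with $\eta(\bm y)\to\eta$. Their first $k$ letters, after the random permutation, are asymptotically i.i.d.\ with law $Q$. Under $P_{\bm y}$, the pair $(\xi_n,u/\sqrt n)$ converges to the law of $(\xi,\zeta)$ given $\eta$. Apply Lemma~\ref{lem:llt} to the last $n-k$ coordinates, which (A2) permits. The term, averaged over the permutation and divided by $\kappa(\bm y)$, tends to
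$\prod_{t\le k}P(x_t)V_{x_t}(y_t)\cdot\E[g_1(\xi)\mathsf k(\xi,\eta)]\int g_2e^{-u}$.
Since the sequence was arbitrary, the convergence is uniform on bounded sets. This proves \eqref{eq:intensity}.

\emph{Passage to the limit.} Pad the codewords with a fixed letter to make them infinite, and put $\Xi_n=\sum_i\delta_{(u_i,\bm y_i)}$. By \eqref{eq:tail}, $(\xi_n,\bm X,\Xi_n)$ is tight, with the vague topology for $\Xi_n$. Let $(\xi,\bm X,\Xi)$ be a subsequential limit in law. Conditions (i) and (ii) of Lemma~\ref{lem:cover} hold for large $n$, except that the map in (ii) shifts $\xi_n$ by $O(n^{-1/2})$. The maps involved are continuous, so both conditions hold in the limit. Fatou's lemma and \eqref{eq:intensity} give (iii) with $Z=e^BZ_\pi$.

The event that a given compact set contains no point is open in the vague topology. Hence Lemma~\ref{lem:cover} and \eqref{eq:tail} give
\begin{equation}\label{eq:domination}
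\limsup_n\Pr(W_n\ge z)\le1-\E\exp(-Z_\pi(\xi)e^{B-z})=\Pr\big(B+\log Z_\pi(\xi)+\mathsf G\ge z\big).
\end{equation}
Here $\mathsf G$ is an independent standard Gumbel variable, whose mean is $\gamma$. Integrate over $z$, using \eqref{eq:tail} for domination on $z\ge0$ and Fatou's lemma on $z<0$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:chain}
0\le\limsup_n\E W_n\le B+\gamma+\E\log Z_\pi(\xi)\le B-C .
\end{equation}

\subsection{Achievability}

Fix $B>C$ and $M=\lfloor\sqrt n\,e^{nR+B}\rfloor$. There is an even continuous function $\omega$, bounded above and bounded away from zero, such that $\pi(d\eta)=\omega(\eta)p(\eta)d\eta$ is a probability measure and
\begin{equation*}
3\delta:=B+\gamma+\E\log Z_\pi(\xi)>0 .
\end{equation*}
To obtain it, approximate $\pi^*$ weakly by even continuous densities of compact support, mix in a small fixed fraction of $p(\eta)$, and apply Fatou's lemma. Draw $M$ words independently from the law proportional to $\omega(\eta(\bm y))Q^n(\bm y)$. The normalizing constant tends to one.

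Maximizing the score controls only the weighted sum in \eqref{eq:score}. To control each distortion, define
\begin{equation*}
\tau(\bm x,\bm y)=n^{-1/2}\sum_t\big(\hat d_\rs(x_t,\hat s_t)-D_\rs\big),\qquad
w=u+\epsilon\tau,\qquad J(\epsilon)=\E_{X^n}\max_iw(X^n,\bm y_i).
\end{equation*}
The function $J$ depends on the codebook. Until the last step, $\epsilon$ stays in a bounded interval. We adjoin to $(\xi,\eta,\zeta)$ a Gaussian coordinate $\tau$ corresponding to $\hat d_\rs$, and set
\begin{equation*}
Z^\epsilon(\xi)=p(\zeta=0\mid\xi)\,\E[\omega(\eta)e^{\epsilon\tau}\mid\xi,\zeta=0],\qquad
J_\infty(\epsilon)=B+\gamma+\E\log Z^\epsilon(\xi).
\end{equation*}
The function $J_\infty$ is finite, convex and even, and $Z^0=Z_\pi$. So $J_\infty\ge3\delta$. By (A3), $\Var(\tau\mid\xi,\zeta)>0$, so $J_\infty(\epsilon)\to\infty$ as $|\epsilon|\to\infty$.

\emph{Average over codebooks.} Fix source blocks with $\xi_n\to\xi$, and let $\epsilon_n\to\epsilon$. We have $Q^n(\bm y)=e^{-nR-u}\prod_tV_{x_t}(y_t)$. Lemma~\ref{lem:llt}, applied under $\prod_tV_{x_t}$, gives $\liminf M\Pr(w>z\mid\bm x)\ge e^{B-z}Z^\epsilon(\xi)$. Therefore
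\begin{equation}\label{eq:gumbel}
\limsup_n\Pr\big(\max_iw_i\le z\mid\bm x\big)\le\exp\big(-e^{B-z}Z^\epsilon(\xi)\big).
\end{equation}

We also need a bound on the lower tail. Let $\|\xi_n\|\le\log n$ and $0\le s\le\sqrt n$. Let $\Upsilon(\beta)$ be the cumulant generating function of $w+nR$ under $Q^n$. Then
\begin{equation*}
\Upsilon(1)\ge-K\|\xi_n\|,\qquad|\Upsilon'(1)-nR|\le K\sqrt n\,(1+\|\xi_n\|),\qquad cn\le\Upsilon''\le Kn\ \text{ on }[\tfrac12,2].
\end{equation*}
Choose $\beta$ with $\Upsilon'(\beta)=nR-s$, so that $|\beta-1|\le K(1+\|\xi_n\|)/\sqrt n$. Tilting by $\beta$, and applying the Berry--Esseen theorem to a long enough fixed window, gives
\begin{equation*}
Q^n(w\ge-s)\ge\frac c{\sqrt n}\,e^{\Upsilon(\beta)-\beta\Upsilon'(\beta)}\ge\frac c{\sqrt n}\,e^{-nR+s-K\|\xi_n\|^2}.
\end{equation*}
Since $\omega$ is bounded below, $\Pr(\max_iw_i<-s\mid\bm x)\le\exp(-ce^{s-K\|\xi_n\|^2})$. By this and Hoeffding's inequality, the events $\|\xi_n\|>\log n$ and $\max_iw_i<-\sqrt n$ have probability smaller than any power of $1/n$. Always $|w|\le Kn$. So the negative part of $\max_iw_i$ is uniformly integrable, and \eqref{eq:gumbel} yields
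\begin{equation}\label{eq:meanJ}
\E J(\epsilon)\ge J_\infty(\epsilon)-o(1),\quad\text{uniformly for bounded }\epsilon .
\end{equation}

\emph{One codebook.} Truncate the maximum in $J$ from below at $-\sqrt n$. The mean change in $J$ is smaller than any power of $1/n$. By Markov's inequality, any fixed word has $w>-\sqrt n$ with source probability at most $e^{-nR+O(\sqrt n)}$. Replacing one word thus changes the truncated $J$ by at most $e^{-nR+O(\sqrt n)}$. By the Efron--Stein inequality, its variance is at most $Me^{-2nR+O(\sqrt n)}$, which is exponentially small. Moreover, $J$ is $O(\sqrt n)$-Lipschitz in $\epsilon$. A union bound over a grid of spacing $1/n$ shows that $J-\E J\to0$ in probability, uniformly for bounded $\epsilon$.

By \eqref{eq:tail}, $J(0)$ is bounded above uniformly over codebooks. So by \eqref{eq:meanJ} we can fix $\epsilon_0$ such that, for all large $n$, some codebook has $J\ge2\delta$ on $[-\epsilon_0,\epsilon_0]$ and $J(\pm\epsilon_0)\ge J(0)+1$.

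\emph{One encoder.} Put $t_n=\delta/(2\lambda_\rs\sqrt n)$. Since $J$ is convex, for large $n$ we have $J(\epsilon)+\epsilon t_n\ge\delta$ for all real $\epsilon$. Consider the linear program that maximizes $\E u$ over randomized encoders for this codebook, subject to $\E\tau=-t_n$. By duality, its value is $\inf_\epsilon[J(\epsilon)+\epsilon t_n]\ge\delta$. By \eqref{eq:score}, an optimal encoder has
\begin{equation*}
n\lambda_\rs(D_\rs-\bar D_\rs)=\delta/2,\qquad n\lambda_\ra(D_\ra-\bar D_\ra)\ge\delta/2 .
\end{equation*}
An optimal vertex randomizes on at most one source block. Making that choice deterministic changes the distortions by an exponentially small amount, so \eqref{eq:constraints} still holds. Thus $M^*(n)\le M$ for all large $n$, and Theorem~\ref{thm:main} is proved. $\Box$

The converse also determines the behavior of every optimal code.

\begin{prop}\label{prop:rigid}
Let the source be regular and rich, and consider codes that satisfy \eqref{eq:constraints} with $\log M=nR+\frac12\log n+C+o(1)$.
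\begin{enumerate}
\item The empirical distribution of $\eta(\bm y_i)$ over the codebook converges weakly to $\pi^*$.
\item The score of the selected word converges in law to $C+\log Z_{\pi^*}(\xi)+\mathsf G$.
\end{enumerate}
\end{prop}

\textit{Proof:} With $B=C$, every inequality in \eqref{eq:chain} is an equality, for every subsequential limit. So $\pi=\pi^*$. As $\pi^*$ has mass one and $\kappa\le1$, the weights $\kappa(\bm y_i)$ can be dropped, which proves the first claim. Equality of the means turns the domination \eqref{eq:domination} into convergence in law of $W_n$. Finally, the selected score is at most $W_n$ and has nonnegative mean, while $\E W_n\to0$. Their difference therefore tends to zero in mean. $\Box$

Thus an optimal code spreads its types, on the scale $n^{-1/2}$, only in the directions with $\nu_j>1$. This is reverse water-filling at level one.

\section{Case Study: Rich Observations}
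\label{sec:rich}

We give two sufficient conditions for richness. The first needs only four letters. The second requires no exact relation among the letters, and applies to finely resolved observations.

\begin{prop}\label{prop:collinear}
If four of the rows $V_x$ are distinct and collinear, then the source is rich. In particular, a regular source is rich in each of these cases:
\begin{enumerate}
\item $|\cY|=2$, and at least four rows $V_x$ are distinct;
\item $\hat{\mathcal S}=\{0,1\}$, and four letters $x$ have the same row $d_\ra(x,\cdot)$ but distinct values of $\hat d_\rs(x,0)-\hat d_\rs(x,1)$.
\end{enumerate}
\end{prop}

\textit{Proof:} Write $L_{x_j}=L_{x_0}+t_jv$ for $j=1,2,3$, with $v\ne0$ and distinct nonzero $t_j$. The ratio $m(\alpha)=\ip{\alpha}{v}/\ip{\alpha}{L_{x_0}}$ ranges over an interval $[m_-,m_+]$, and its maximum is attained at some $\delta_{y^*}$. Since $\ip{Q}{v}=0$, we have $m_-<0<m_+$. The polynomial $\Pi(s)=\prod_{j=1}^3(1+t_js)$ is positive on this interval. Define
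\begin{equation*}
h(m)=\int_0^m\frac{s(m^*-s)}{\Pi(s)}\,ds,
\end{equation*}
with $m^*\in(0,m_+)$ chosen so that $h(m_+)=0$. The signs of the integrand show that $h>0$ on $[m_-,m_+]$, except at $0$ and $m_+$. Partial fractions give $h(m)=\sum_{j=1}^3\theta_{x_j}\log(1+t_jm)$. With $\theta_{x_0}=-\sum_{j=1}^3\theta_{x_j}$, we get $F(\alpha)=h(m(\alpha))$. The values $m=0$ and $m=m_+$ are exactly the two equality cases of \eqref{eq:rich}.

In case 1, all rows are collinear. In case 2, the four vectors $L_x$ lie in a two-dimensional subspace and satisfy $\ip{Q}{L_x}=1$, so they are collinear. They are distinct because, by (A3), both values of $\hat s$ occur in $\cY$. $\Box$

Case 2 places no restriction on $\hat\cX$. It arises when four observations share one appearance but carry different amounts of evidence about a binary state.

\begin{prop}\label{prop:fine}
Fix $\cY$ with $|\cY|\ge2$, a law $Q_0>0$ on $\cY$, and a nonempty open set $O\subseteq\reals^\cY$. There is $\delta>0$ such that a source is rich whenever its output law $Q$ has support $\cY$ and lies within $\delta$ of $Q_0$, and every point of $O$ lies within $\delta$ of some row $(d(x,y))_{y\in\cY}$.
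\end{prop}

\textit{Proof:} Let $\mathcal W$ be the image of $O$ under the coordinatewise map $t\mapsto e^{-t}$, and fix $w_0\in\mathcal W$. Let $\mathcal F$ be the span of the functions $\log\ip{\alpha}{w}-\log\ip{\alpha}{w_0}$, $w\in\mathcal W$, on the simplex. Differentiating in $w$ at $w_0$ shows that the $C^2$-closure of $\mathcal F$ contains every nonconstant monomial in $\bar\alpha=\alpha/\ip{\alpha}{w_0}$. Since $\ip{\bar\alpha}{w_0}=1$, it contains all polynomials in $\bar\alpha$. Fix $y^*$ and take
\begin{equation*}
F_0(\alpha)=\|\bar\alpha-\bar Q_0\|^2\sum_{y\ne y^*}\bar\alpha_y .
\end{equation*}
This function is positive except at $Q_0$, where its Hessian is positive definite, and at $\delta_{y^*}$, where its inward derivatives are positive.

Let $\mathcal T_QF=(\nabla F(Q),\,F(\delta_{y^*})-F(Q))$, with the gradient taken along the simplex. Then $\mathcal T_{Q_0}F_0=0$. The map $\mathcal T_{Q_0}$ is surjective on polynomials in $\bar\alpha$, and hence on a finite-dimensional subspace $\mathcal F_0\subseteq\mathcal F$. Choose $F_1\in\mathcal F$ close to $F_0$. Only finitely many $w$ occur in $F_1$ and $\mathcal F_0$. Replace each of them, including $w_0$, by a nearby vector $e^{-d(x,\cdot)}$. For small $\delta$, a small correction from the perturbed $\mathcal F_0$ then gives $F_2$ with $\mathcal T_QF_2=0$, as close to $F_0$ in $C^2$ as we wish.

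The function $F=F_2-F_2(Q)$ has the form \eqref{eq:rich}. By the properties of $F_0$, it is positive except at $Q$ and $\delta_{y^*}$, where it vanishes. Finally, $L(\cdot,y^*)$ is nonconstant on the letters used, since otherwise $F$ would vanish on the whole segment from $Q$ to $\delta_{y^*}$. $\Box$

\section{Case Study: Classification}
\label{sec:classification}

Let $S\in\{\pm1\}$, and let $X$ take finitely many real values, with $(S,X)$ distributed as $(-S,-X)$. Assume that $m(x)=\E[S\mid X=x]$ is nondecreasing and is not a constant multiple of $x$. A symmetric quantization of the Gaussian mixture in \cite[Sec.~V]{liu21}, with at least four cells and generic levels, is an example. Use Hamming distortion for $\hat S\in\{\pm1\}$, and squared error for $\hat X\in\{\pm A\}$, where $A>0$. For $\lambda_\rs,\lambda_\ra>0$, put
\begin{equation*}
\vartheta(x)=\tfrac12\lambda_\rs m(x)+2\lambda_\ra Ax,\qquad
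\imath(x)=\vartheta(x)\tanh\vartheta(x)-\log\cosh\vartheta(x).
\end{equation*}

\begin{prop}\label{prop:class}
Let $D_\rs=\frac12(1-\E[m(X)\tanh\vartheta(X)])$ and $D_\ra=\E X^2+A^2-2A\,\E[X\tanh\vartheta(X)]$. For all but countably many ratios $\lambda_\rs/\lambda_\ra$,
\begin{equation*}
\log M^*(n)=n\,\E\imath(X)+\tfrac12\log(2\pi n\sigma^2)-\gamma+\frac{\Var\imath(X)}{2\sigma^2}+o(1),\qquad
\sigma^2=\E\frac{\vartheta(X)^2}{\cosh^2\vartheta(X)} .
\end{equation*}
\end{prop}

\textit{Proof:} Let $Q$ be uniform on $\{(1,A),(-1,-A)\}$, and label these pairs $y=\pm1$. Then $L(x,y)=1+y\tanh\vartheta(x)$, and $\kappa(\pm1)=1$ by symmetry. The two summands $\vartheta_\rs,\vartheta_\ra$ of $\vartheta$ have a nonnegative product, which is positive somewhere. So the two other pairs have
$\kappa=\E[\cosh(\vartheta_\rs-\vartheta_\ra)/\cosh(\vartheta_\rs+\vartheta_\ra)]<1$.
Hence $Q$ is optimal, with the stated distortions and $R=\E\imath(X)$.

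As $m$ is odd and not proportional to $x$, there are positive letters $x_1,x_2$ with $m(x_1)/x_1\ne m(x_2)/x_2$. This gives (A3). It also makes $\vartheta(x_1)/\vartheta(x_2)$ irrational for all but countably many ratios $\lambda_\rs/\lambda_\ra$, which gives (A2). Since $\vartheta$ is strictly increasing, the rows of $\pm x_1,\pm x_2$ are distinct. So (A1) holds, and the source is rich by Proposition~\ref{prop:collinear}.

We have $\ell(X,Y)=\imath(X)+\vartheta(X)(Y-\tanh\vartheta(X))$. The last term is orthogonal to all functions of $X$ and, by symmetry, to $Y$. Thus $b=0$, $\|a\|^2=\Var\imath(X)$, and $\sigma^2$ is as stated. Finally, $\nu_1=1/(1-\|\bm\Gamma\|^2)$ is the only eigenvalue of $\bm\Sigma^{-1}$ that differs from one. The last two terms of \eqref{eq:C} therefore cancel. $\Box$

\section{Conclusion}
\label{sec:conclusion}

For regular and rich finite semantic sources, we have found the smallest codebook size up to a factor $1+o(1)$, and shown that random codebooks attain it. Two questions are not settled here. The first is whether the converse holds without richness. The second concerns lattice distortions, such as that of the binary symmetric source with Hamming distortion, which (A2) excludes.

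\section*{Appendix: Proof of Lemma~\ref{lem:cover}}

We first turn condition (ii) into a stationary dynamics on the points of $\Xi$. We then show that two points move either identically or independently, extend this to mutual independence, and deduce the bound.

\subsection*{A. A Consequence of Richness}

Since $F(\delta_{y^*})=0$, we have $\sum_x\theta_x=\sum_x\theta_x\ell(x,y^*)=0$. For $t>0$,
\begin{equation*}
\tfrac12\log^2t=\int_0^1\frac{\log(1-q+qt)-q\log t}{q(1-q)}\,dq,
\end{equation*}
as both sides vanish at $t=1$ and have derivative $(\log t)/t$. Put $t=L(x,y^*)$ and sum against $\theta_x$. This gives
\begin{equation}\label{eq:curv}
c_*:=\tfrac12\sum_x\theta_x\ell(x,y^*)^2=\int_0^1\frac{F((1-q)Q+q\delta_{y^*})}{q(1-q)}\,dq>0,
\end{equation}
because neither equality case of \eqref{eq:rich} occurs for $0<q<1$. In particular, $\ell(\cdot,y^*)$ takes at least three values on $\cX_0$. Otherwise its square would be an affine function of it, and $c_*$ would vanish.

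Fix $x_0\in\cX_0$ at which this value is neither the largest nor the smallest. For $x\in\cX$, put
\begin{equation*}
V_0=V_{x_0},\qquad\Lambda_x=V_x/V_0=L_x/L_{x_0},\qquad\Delta_x=\log\Lambda_x .
\end{equation*}
The numbers $\Delta_x(y^*)$, $x\in\cX_0$, take both signs. They satisfy $\sum\theta_x\Delta_x(y^*)=0$ and $\frac12\sum\theta_x\Delta_x(y^*)^2=c_*$.

For a probability vector $\alpha$ on $\cY$, let $\mathbf z(\alpha)=(\ip{\alpha}{\Lambda_x})_{x\in\cX_0}$. For $r\in\{0,1\}$, let $\mathbf z^r=(\Lambda_x(y^*)^r)_{x\in\cX_0}$. Apply \eqref{eq:rich} to the normalization of $\alpha/L_{x_0}$, and note that $\ip{\alpha}{\Lambda_{x_0}}=1$. We obtain
\begin{equation}\label{eq:Ftilde}
\tilde F(\alpha):=\sum_{x\in\cX_0}\theta_x\log\ip{\alpha}{\Lambda_x}\ge0,\quad\text{with equality only if }\mathbf z(\alpha)\in\{\mathbf z^0,\mathbf z^1\}.
\end{equation}

\subsection*{B. Configurations and Moves}

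By (iii), all words of $\Xi$ lie in $\cY^{\mathbb N}$, and only finitely many points lie above any level. List the points $(u_i,\bm y_i)$ by decreasing $u_i$, breaking ties at random. By (i) and de Finetti's theorem, there is a random law $\mu$ such that, given the \emph{configuration} $\mathsf s=(\xi,(u_i),\mu)$, the columns $(X_t,y_{1,t},y_{2,t},\ldots)$ are i.i.d.\ with law $\mu$. We identify configurations that differ by a relabeling of the points.

The law $\mu$ is the limiting empirical law of the columns, so it is unaffected by a change in the first column. Write $(X,Y_1,Y_2,\ldots)$ for a column. By (iii), each pair $(X,Y_i)$ has law $PV$ under $\mu$, almost surely. In particular, $\mathsf s$ is independent of $X_1$.

From now on, laws and independence of the $Y_i$ refer to $\mu(\cdot\mid X=x_0)$. Each $Y_i$ then has law $V_0$. An \emph{$x$-move} draws $(Y_i)$ from this law and adds $\Delta_x(Y_i)$ to each $u_i$, producing a configuration $\mathsf s'$. Condition (ii) shows that $\mathsf s'$ has the same law as $\mathsf s$. It also shows that
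\begin{equation}\label{eq:campbell}
\E\sum_i\mathbf 1\{Y_i=y\}\,\Phi(\mathsf s',i)=V_x(y)\,\E\sum_i\Phi(\mathsf s,i)
\end{equation}
for every nonnegative function $\Phi$ of a configuration with one tagged point.

Define a measure on tagged configurations by $\int\Phi\,d\cM=\E\sum_ie^{u_i}\Phi(\mathsf s,i)$, and write $u$ for the score of the tagged point $i$. An \emph{$(x,y)$-move} is an $x$-move conditioned on $Y_i=y$. It adds the constant $\Delta_x(y)$ to $u$. Apply \eqref{eq:campbell} to $e^{u_i}\Phi$ and cancel $V_0(y)\Lambda_x(y)=V_x(y)$. This shows that \emph{every $(x,y)$-move preserves $\cM$}.

\subsection*{C. Pairs of Points}

Let $p_{ij}(\cdot\mid y)$ be the law of $Y_j$ given $Y_i=y$. Moves do not change these channels. We show that, almost surely, every $p_{ij}$ is either the identity or has all rows equal to $V_0$.

Let $\cB$ be a closed convex set of channels. For a tagged configuration, put $\mathcal J=\{j:p_{ij}\in\cB\}$. Call $\cB$ \emph{charged} if $\cM(\mathcal J\ne\emptyset)>0$. If $\cB$ is not charged, then almost surely no $p_{ij}$ belongs to $\cB$.

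Suppose that $\cB$ is charged, and restrict $\cM$ to the invariant set $\{\mathcal J\ne\emptyset\}$. By (iii), the marginal of $u$ has a bounded density. This density is invariant under translation by every $\Delta_x(y)$, so it is constant by (A2). We rescale the restricted measure so that this constant is one, and keep the name $\cM$. Its restriction to $u\in I$ is written $\cM^I$. An $(x,y)$-move carries $\cM^I$ to $\cM^{I+\Delta_x(y)}$.

Let $T$ be a large integer, and define
\begin{equation*}
\beta=1+T^{-2},\qquad f=\frac1\beta\log\sum_{j\in\mathcal J}e^{\beta u_j},\qquad w_j=e^{\beta(u_j-f)} .
\end{equation*}
We have $f\ge\max_{\mathcal J}u_j$, and $e^{\beta f}\le\sum_{u_j\ge0}e^{2u_j}+\sum_{u_j<0}e^{\beta u_j}$. The first sum is almost surely finite, and the second has mean $O(T^2)$ by (iii). For bounded $I$, the measure $\cM^I$ is finite, and its marginal on configurations is absolutely continuous with respect to the law of $\mathsf s$. Hence
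\begin{equation}\label{eq:base}
f/T\to0\quad\text{in $\cM^I$-measure, for every bounded interval }I .
\end{equation}

A move changes $f$ by at most $\max|\Delta|$. More precisely, an $(x,y)$-move gives
\begin{equation}\label{eq:increment}
f'-f=\frac1\beta\log\ip{\alpha}{\Lambda_x^\beta}=\log\ip{\alpha}{\Lambda_x}+O(T^{-2}),\qquad\alpha=\sum_{j\in\mathcal J}w_j\delta_{Y_j}.
\end{equation}
Given the tagged configuration, the law of $\alpha$ does not depend on $x$. Its mean is $\bar p(\cdot\mid y)$, where $\bar p=\sum_jw_jp_{ij}\in\cB$.

Any unit interval within distance $2T+1$ of the origin can be carried into a fixed bounded interval by $O(T)$ moves. So \eqref{eq:base} gives a constant $K_1$ such that
\begin{equation}\label{eq:cone}
\cM(|u|\le2T,\ |f|>K_1T)=o(T).
\end{equation}

\emph{Step 1: almost surely, $\mathbf z(p_{ij}(\cdot\mid y^*))\in\{\mathbf z^0,\mathbf z^1\}$ for all $i,j$.}

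Suppose not. By a countable covering, there is a closed ball containing neither $\mathbf z^0$ nor $\mathbf z^1$ such that the set $\cB$ of channels $p$ with $\mathbf z(p(\cdot\mid y^*))$ in this ball is charged. Choose $\varepsilon\in(0,\frac12)$ so that, for $q\in[0,1]$, the point $(1-q)\mathbf z^0+q\mathbf z^1$ can lie in the ball only if $q\in[\varepsilon,1-\varepsilon]$.

We use a barrier function of the kind familiar from the strong maximum principle. Let $\rho=(1-v^2)^+$ and $\chi(v)=\rho^k$, with an integer $k\ge4/\varepsilon$. For $|v|<1$, $q\in[\varepsilon,1-\varepsilon]$ and $A>0$,
\begin{equation*}
\chi''+2qA\chi'+qA^2\chi=\rho^{k-2}\left[4k(k-1)v^2-2k\rho-4qAkv\rho+qA^2\rho^2\right].
\end{equation*}
Since $q\le(1-\varepsilon/2)^2$, we have $4qAk|v|\rho\le(1-\varepsilon/2)(4k^2v^2+qA^2\rho^2)$. So the bracket is at least
\begin{equation*}
4k-6k\rho+\tfrac12\varepsilon^2A^2\rho^2\ge4k-\frac{18k^2}{\varepsilon^2A^2}.
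\end{equation*}
Fix $A$ so large that this is at least one. Then, for all $v$ and all $q\in[\varepsilon,1-\varepsilon]$,
\begin{equation}\label{eq:barrier}
\chi''+2qA\chi'+qA^2\chi\ge\rho^{k-2}.
\end{equation}

Let $g$ be smooth and nondecreasing, equal to $e^{Aw}$ for $w\le K_1+1$, and eventually constant. Put $\Psi(v,w)=\chi(v)g(w)$. Define
\begin{equation*}
G_T=T^2\sum_{x\in\cX_0}\theta_x\,\E_{x,y^*}\Psi(u'/T,f'/T),
\end{equation*}
where $\E_{x,y^*}$ averages over one $(x,y^*)$-move from the given tagged configuration. The moves preserve $\cM$, the function $\Psi(u/T,f/T)$ is $\cM$-integrable, and $\sum\theta_x=0$. Therefore
\begin{equation}\label{eq:zero}
\int G_T\,d\cM=0 .
\end{equation}

Expand $\Psi$ around $(v,w)=(u/T,f/T)$. The constant term and the $\Psi_v$ term cancel. By \eqref{eq:increment}, uniformly over tagged configurations,
\begin{equation}\label{eq:taylor}
G_T=T\,\Psi_w\,\E\tilde F(\alpha)+\tfrac12\,\E\sum_{x\in\cX_0}\theta_x\big(\Delta_x(y^*)\,\partial_v+\log\ip{\alpha}{\Lambda_x}\,\partial_w\big)^2\Psi+O(1/T).
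\end{equation}
The first term is nonnegative by \eqref{eq:Ftilde}. So $G_T\ge-K$ everywhere. Also $G_T=0$ for $|v|>2$ when $T$ is large. We claim that
\begin{equation}\label{eq:positive}
G_T\ge c_*\,\rho^{k-2}e^{Aw}-o(1),\quad\text{uniformly for }|v|\le2,\ |w|\le K_1 .
\end{equation}

By compactness, it is enough to check this along sequences on which $(v,w)$ and the law of $\alpha$ converge. There are three cases.
\begin{itemize}
\item If $|v|\ge1$ in the limit, then $\rho$ and all second derivatives of $\Psi$ tend to zero, and the claim holds.
\item If $|v|<1$ and $\E\tilde F(\alpha)>0$ in the limit, then the first term of \eqref{eq:taylor} tends to $+\infty$.
\item Otherwise, by \eqref{eq:Ftilde}, in the limit $\mathbf z(\alpha)$ equals $\mathbf z^1$ with some probability $q$ and $\mathbf z^0$ with probability $1-q$. Its mean lies in the ball, so $q\in[\varepsilon,1-\varepsilon]$. The second term of \eqref{eq:taylor} tends to
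\begin{equation*}
c_*\left[(1-q)\,\partial_v^2+q\,(\partial_v+\partial_w)^2\right]\Psi=c_*e^{Aw}(\chi''+2qA\chi'+qA^2\chi),
\end{equation*}
and \eqref{eq:barrier} applies.
\end{itemize}
This proves \eqref{eq:positive}. The marginal of $u$ is Lebesgue measure, so \eqref{eq:curv}, \eqref{eq:cone} and \eqref{eq:positive} give $\int G_T\,d\cM\ge cT-o(T)$. This contradicts \eqref{eq:zero}.

\emph{Step 2: almost surely, if $\mathbf z(p_{ij}(\cdot\mid y^*))=\mathbf z^r$, then $\ip{p_{ij}(\cdot\mid y)}{\Lambda_x}=\Lambda_x(y)^r$ for all $x\in\cX$ and $y\in\cY$.}

Suppose not. Then, for some $r$, $x_1$, $y_1$, $\varepsilon>0$ and one choice of sign, the set
\begin{equation*}
\cB=\big\{p:\ \mathbf z(p(\cdot\mid y^*))=\mathbf z^r,\ \ \pm\big(\ip{p(\cdot\mid y_1)}{\Lambda_{x_1}}-\Lambda_{x_1}(y_1)^r\big)\ge\varepsilon\big\}
\end{equation*}
is charged. Put $h=f-ru$. By \eqref{eq:increment}, an $(x,y^*)$-move with $x\in\cX_0$ satisfies $\E e^{h'-h}=1+O(T^{-2})$. Fix $\delta>0$. By Markov's inequality, $O(T)$ such moves increase $h$ by more than $\delta T/2$ with probability $o(1)$.

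These moves can shift $u$ in either direction. So a unit interval at distance $O(T)$ from the origin can be reached from a subinterval of a fixed bounded interval, and it can also be carried into that fixed interval. With \eqref{eq:base}, the first route bounds $h$ from above and the second bounds it from below. Thus, for all fixed $K$ and $\delta$,
\begin{equation}\label{eq:flat}
\sup_{|t|\le KT}\cM^{[t,t+1]}(|h|>\delta T)\to0 .
\end{equation}

Now start from the probability measure $\cM^{[0,1]}$ and make $T$ moves of type $(x_1,y)$. Each time, draw $y$ independently from the law $V_0\Lambda_{x_1}^r$. Every $p_{ij}$ preserves $V_0$, and hence so does $\bar p$. So at each step, given the past,
\begin{equation*}
\E e^{h'-h}=\sum_yV_0(y)\ip{\bar p(\cdot\mid y)}{\Lambda_{x_1}}+O(T^{-2})=1+O(T^{-2}).
\end{equation*}
Given also $y=y_1$, the mean of $e^{h'-h}$ is bounded away from one, because $\bar p\in\cB$. Hence $\E(e^{h'-h}-1)^2\ge c$. The increments are bounded, so strict concavity of the logarithm gives $\E(h'-h)\le-c$ for large $T$. By Azuma's inequality and \eqref{eq:base}, the final value of $h$ is below $-cT/2$ with probability tending to one.

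On the other hand, given the sequence of letters $y$, the final law is $\cM^{[t,t+1]}$ for some $|t|\le KT$. This contradicts \eqref{eq:flat} and completes Step 2.

By (A1), the vectors $\Lambda_x$ span $\reals^\cY$. So Step 2 gives $p_{ij}(\cdot\mid y)=V_0$ for all $y$ if $r=0$, and $p_{ij}(\cdot\mid y)=\delta_y$ for all $y$ if $r=1$. Any two of the $Y_i$ are therefore independent or almost surely equal.

\subsection*{D. Mutual Independence}

From each class of points with equal $Y_i$, keep one of highest score and delete the others. A move shifts a whole class by the same amount, so the law of the reduced configuration is still invariant under $x$-moves. The highest score is unchanged, mean counts can only decrease, and the remaining $Y_i$ are pairwise independent. Fix $x$ with $V_x\ne V_0$, and let $I=D(V_x\|V_0)$.

Suppose that, for some $m\ge2$, almost surely any $m$ of the $Y_i$ are independent. We show the same for $m+1$. Fix $\varepsilon>0$ and a level $z$. Call an $(m+1)$-tuple of distinct points \emph{bad} if some entry of its joint law differs from that of $V_0^{\otimes(m+1)}$ by at least $\varepsilon$. For each $y$, the centered indicators of the events $\{Y_j=y\}$ are orthogonal. By Bessel's inequality, a given $m$-tuple therefore extends to at most $|\cY|^{m+1}/\varepsilon^2$ bad tuples.

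Make $k$ successive $x$-moves. By invariance, the probability that some bad tuple ends with all scores at least $z$ does not depend on $k$. We show that it tends to zero as $k\to\infty$.

Fix $\delta>0$. Call a point \emph{typical} if the $k$ letters drawn for it have empirical law within $\delta$ of $V_x$. By (iii), the mean number of points that draw a given string $y^k$ and end at or above $z$ is at most
\begin{equation*}
\prod_{t\le k}V_0(y_t)\cdot Ke^{-z+\sum_t\Delta_x(y_t)}=Ke^{-z}\prod_{t\le k}V_x(y_t).
\end{equation*}
So, with probability tending to one, all points that end at or above $z$ are typical. Such a point starts above $z-k(I+K\delta)$. By Markov's inequality, with probability tending to one there are at most $e^{k(I+2K\delta)}$ points above that level. They form $O(e^{mk(I+2K\delta)})$ bad tuples.

By the method of types, all members of a given tuple are typical with probability at most $(k+1)^Ke^{-kE_\delta}$. Here $E_\delta$ is the minimum of $D(\varrho'\|\varrho)$ over laws on $\cY^{m+1}$ such that all $m$-dimensional marginals of $\varrho$ equal $V_0^{\otimes m}$, and all one-dimensional marginals of $\varrho'$ are within $\delta$ of $V_x$. By compactness and lower semicontinuity, the minimum is attained and $E_\delta\to E_0$ as $\delta\to0$. It now suffices to show $E_0>mI$, since the union bound then tends to zero for small $\delta$.

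For a pair $(\varrho',\varrho)$ admissible at $\delta=0$, and any set $\mathcal A$ of $m$ coordinates,
\begin{equation*}
D(\varrho'\|\varrho)\ge D(\varrho'_{\mathcal A}\|V_0^{\otimes m})\ge mI .
\end{equation*}
Equality throughout forces $\varrho'=\varrho\prod_{j\in\mathcal A}\Lambda_x(y_j)$. Use this with $\mathcal A$ omitting the first coordinate, and then with $\mathcal A$ omitting the second. It follows that $\Lambda_x(y_1)=\Lambda_x(y_2)$ $\varrho$-almost surely. This is impossible, because under $\varrho$ these two variables are independent and nonconstant. So $E_0>mI$.

Since $\varepsilon$ and $z$ were arbitrary, the induction is complete. Almost surely, the remaining $Y_i$ are mutually independent.

\subsection*{E. The Covering Bound}

Under repeated $x$-moves, the remaining scores perform independent random walks with the negative drift $-D(V_0\|V_x)$. Let $q_k(u)$ be the probability that such a walk, started at $u$, is at or above $z$ after $k$ steps. Invariance and (iii) give
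\begin{equation*}
\Pr(\text{no }u_i\ge z\mid\xi)=\E\Big[\prod_i(1-q_k(u_i))\,\Big|\,\xi\Big],\qquad
\E\Big[\sum_iq_k(u_i)\,\Big|\,\xi\Big]\le Z(\xi)e^{-z}.
\end{equation*}
The scores are bounded above, so $\sup_iq_k(u_i)\to0$ almost surely. Hence the bounded difference $\prod_i(1-q_k(u_i))-\exp(-\sum_iq_k(u_i))$ tends to zero almost surely. By Jensen's inequality, the conditional mean of the exponential is at least $\exp(-Z(\xi)e^{-z})$. Letting $k\to\infty$ proves the lemma. $\Box$

\end{document}
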